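# Variance-Penalized Markov Decision Processes with Arbitrary Chain Structure: Globally Optimal Model-Free Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

In a variance-penalized Markov decision process (MDP), the decision-maker maximizes the long-run average reward minus a multiple of its long-run variance. The two-time-scale algorithms proposed for this model require regular Markov chains, and even then they can settle on a suboptimal policy. A model-free algorithm that converges with probability 1 to a globally optimal policy in every finite MDP is presented. Accuracy $\epsilon$ is reached with $\tilde O(nK/\epsilon^2)$ transitions and arithmetic operations and $\tilde O(n)$ memory. Here $n$ is the number of state-action pairs, and $K$ is a given bound on a bias span plus a transient time. The number of transitions is optimal up to logarithms. For weakly communicating MDPs, a second algorithm needs no such bound and depends only on the bias span at the optimum. This last property is shown to be unattainable in general MDPs.

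Keywords: variance-penalized MDPs; multichain MDPs; dynamic programming; reinforcement learning; sample complexity

## 1. Introduction

The average reward of an MDP says nothing about how widely the rewards fluctuate. Filar et al. (1989) accounted for this risk by subtracting $\theta$ times the long-run variance of the one-step reward. The penalty depends on the mean reward of the policy being sought, so classical dynamic programming (DP) and reinforcement learning (RL) do not apply directly.

Gosavi (2014) proposed a Bellman equation for this problem, with algorithms that update Q-factors on a fast time scale and the mean on a slow one. Theorems 3.3 and 4.3 of that paper assert convergence to an optimal policy under three conditions on the model: every policy has a regular chain, the equation has a self-consistent solution, and a certain matrix is invertible. No rate is given. However, self-consistent solutions are in general only local optima (Xia, 2016, 2020). Section 5.1 gives an instance in which all three conditions hold and the iteration fails.

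When the transition probabilities are known, a global optimum can be found by solving a one-parameter family of ordinary MDPs (Huang and Kallenberg, 1994; Xia and Ma, 2023). Learning algorithms for variance criteria mostly have local guarantees (Prashanth and Ghavamzadeh, 2016; Zhang et al., 2021). Zhong et al. (2020) obtain a global guarantee for a variance-constrained actor-critic method under additional assumptions.

Much more is known about risk-neutral problems. Zurek and Chen (2024) obtained the optimal sample complexity for weakly communicating and multichain MDPs by estimating the transition probabilities. In the weakly communicating case, model-free methods now match that rate, both at high accuracy (Zurek and Chen, 2026) and at every accuracy (Chen et al., 2026). *Model-free* means that only $\tilde O(n)$ numbers are stored, where $\tilde O$ hides logarithmic factors.

These methods can be applied to the variance-penalized problem on a grid of about $\epsilon^{-1/2}$ trial means. If the grid points are solved in turn, the sample size grows like $\epsilon^{-5/2}$. Samples can instead be shared, as in multi-objective learning (Wang, 2026). But then one stores either the estimated transition probabilities or a table for each grid point.

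The contribution here is to show that neither price has to be paid, and that no condition on the chains is needed.

1. In every finite MDP, a globally optimal policy is learned with probability 1. The algorithm has $\tilde O(n)$ memory and reaches accuracy $\epsilon$ with $\tilde O(nK/\epsilon^2)$ samples and time (Theorem 4.1).
2. In weakly communicating MDPs, the same rate is attained without prior knowledge, with $K$ replaced by the bias span at the optimal mean alone (Theorem 4.2).
3. The rate is optimal for every $\theta$, even with regular chains (Theorem 5.3). The second result cannot be extended to multichain MDPs (Proposition 5.2).

Several tools are borrowed. The inner solver is a recursive variant of the dyadic value iteration of Chen et al. (2026), which builds on Sidford et al. (2018) and Jin et al. (2024). Estimating differences on nested parameter grids is the multilevel idea of Heinrich (2001). The new step is to show that nearby trial means can share estimates cheaply enough that the whole family costs as much as one MDP, up to logarithms.

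Section 2 sets up the model and its Bellman equations. Sections 3 and 4 give the DP and RL algorithms. Section 5 contains the counterexamples and the lower bound, and Section 6 concludes. Longer proofs are in the appendices.

## 2. Variance-Penalized MDPs

### 2.1 *Notation and Background*

The state set $\mathcal S$ and the action sets $\mathcal A(i)$ are finite, with $n$ state-action pairs in all. Action $a$ in state $i$ leads to $j$ with probability $p(i,a,j)$ and earns $r(i,a,j)\in[0,1]$. This range is no restriction, since a positive affine change of the rewards only rescales $\theta$.

Policies are deterministic and stationary. Policy $\mu$ has transition matrix $P_\mu$, whose powers have Cesàro limit $P^*_\mu$.

A *table* $c$ is a real function of the state-action pair, and $c_\mu(i)=c(i,\mu(i))$. A function of the state is also regarded as a table that ignores the action. Inequalities, squares and positive parts $(\cdot)_+$ are entrywise. For $v:\mathcal S\to\mathbb R$, the *span* is $\max v-\min v$, and

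$$\Delta v(i,a)=\sum_j p(i,a,j)[v(j)-v(i)],\qquad \Gamma v(i,a)=\sum_j p(i,a,j)[v(j)-v(i)]^2 .$$

**Definition 2.1:** Let $r_s$ be the reward of the $s$th transition. From the starting state $i$, the mean and variance of $\mu$ are

$$\rho_\mu(i)=\lim_{k\to\infty}\frac1k\,\mathsf E_\mu\sum_{s=1}^k r_s,\qquad \sigma^2_\mu(i)=\lim_{k\to\infty}\frac1k\,\mathsf E_\mu\sum_{s=1}^k (r_s-\rho_\mu(i))^2 .$$

Given $\theta>0$, the score is $\phi_\mu(i)=\rho_\mu(i)-\theta\sigma_\mu^2(i)$, and $\phi_*(i)=\max_\mu\phi_\mu(i)$. A policy is *$\epsilon$-optimal at $i$* if $\phi_\mu(i)\ge\phi_*(i)-(1+\theta)\epsilon$.

The factor $1+\theta$ is the scale of the score. In a multichain MDP the optimal policy may depend on the starting state, so a starting state $i_0$ is fixed.

### 2.2 *Bellman Equations*

For a trial mean $y\in[0,1]$, define the cost table

$$d_y(i,a)=\frac1{1+\theta}\sum_j p(i,a,j)\left[1-r(i,a,j)+\theta\,(r(i,a,j)-y)^2\right].$$

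Its entries lie in $[0,1]$ and are 2-Lipschitz in $y$. The same is therefore true of the optimal average cost $g_y=\min_\mu P_\mu^*(d_y)_\mu$.

Together with $g_y$, the bias $f_y$ of a Blackwell-optimal policy solves the multichain Bellman equations (Puterman, 1994, Sections 9.1 and 10.1):

$$\min_a\Delta g_y(i,a)=0,\qquad \min_{a:\,\Delta g_y(i,a)=0}\,[d_y+\Delta f_y](i,a)=g_y(i).\tag{1}$$

The following is the pseudo-mean identity of Xia (2016).

**Proposition 2.2:** *For all $\mu$ and $y$,*

$$(1+\theta)\,P_\mu^*(d_y)_\mu=1-\phi_\mu+\theta(\rho_\mu-y)^2 .$$

*Hence $(1+\theta)\min_z g_z(i)=1-\phi_*(i)$. Further, if $P^*_\mu(d_y)_\mu(i)\le\min_z g_z(i)+\epsilon$ for some $y$, then $\mu$ is $\epsilon$-optimal at $i$.*

**Proof:** Expand $(r_s-y)^2$ around $\rho_\mu(i)$. The cross term has long-run average zero, which gives the identity. Minimizing over $y$ and $\mu$ gives the second claim, and dropping the square gives the third. □

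An MDP is *weakly communicating* if it consists of one class of mutually reachable states, together with states that are transient under every policy. Each $g_y$ is then constant. At a minimizer $y_*$ of $g_y$, Equation (1) becomes the Bellman equation of Gosavi (2014), with $\rho_*=y_*$ and $J=-(1+\theta)f_{y_*}$. By Proposition 2.2, every greedy policy has mean $y_*$. Thus a self-consistent solution always exists, and the difficulty lies in finding the right one.

**Definition 2.3:** Let $H(y)$ be the span of $f_y$, and let $H=\sup_yH(y)$. A state $i$ is *settled under $\mu$* if $g_y(j)=g_y(i)$ for every $y$ and every $j$ reachable from $i$ under $\mu$. Let $\tau$ be the expected number of transitions before a settled state is reached, maximized over policies and starting states.

Both $H$ and $\tau$ are finite in every finite MDP. Indeed, $f_y$ is one of finitely many deviation matrices applied to a vector with entries in $[0,1]$. Also, $P_\mu g_y\ge g_y$ forces $g_y$ to be constant on each recurrent class, so recurrent states are settled.

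It follows that $\tau$ is at most the maximal expected time spent in transient states, which is the parameter used by Zurek and Chen (2024). In weakly communicating MDPs, $\tau=0$.

### 2.3 *A discounted Q-factor version*

For a horizon $N\ge1$, put $\gamma=N/(N+1)$ and

$$\Delta_Nv=\Delta v-v/N,\qquad V^\mu[c]=\sum_{s\ge0}\gamma^{s+1}P_\mu^sc_\mu,\qquad V[c]=\min_\mu V^\mu[c].$$

The map $V^\mu$ is linear and monotone, and

$$V^\mu[1]=N,\qquad V^\mu[c+\Delta_Nv]=V^\mu[c]-v,\qquad P_\mu^*V^\mu[c]=NP^*_\mu c_\mu .\tag{2}$$

By the theory of discounted MDPs (Puterman, 1994, Chapter 6), one policy attains $V[c]$ at all states, and $\min_a(c+\Delta_NV[c])(i,a)=0$ for every $i$.

The table $c+\Delta_Nv$ consists of the Q-factors of $v$, measured relative to $v$ itself. The algorithms store estimates of such tables.

Two lemmas, proved in Appendix A, will be needed. The first adapts the discounted reduction of Zurek and Chen (2024). The second is a form of the total-variance argument (Azar et al., 2013; Chen et al., 2026).

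**Lemma 2.4:** *For all $y$, $N$ and $\mu$,*

$$V^\mu[d_y]\ge NP^*_\mu g_y-H(y)-\tau,\qquad |V[d_y]-Ng_y|\le H(y)+\tau .$$

**Lemma 2.5:** *If $c\ge0$, $c+\Delta_NW\ge0$ and $0\le W\le B$, then*

$$\Gamma W\le\Delta_N(W^2)+2Bc,\qquad V^\mu[\Gamma W]\le2B\,V^\mu[c].$$

*If $0\le W\le B$ holds only on a set closed under $\mu$, the second inequality holds on that set.*

## 3. Dynamic Programming

The algorithm accesses the model only through cost tables $\hat d_y$ and a routine $\mathrm{Estimate}(W,\beta,\xi)$. This allows one analysis to serve for both DP and RL. Let $M$ be a power of two that sets the accuracy.

**Condition 3.1:**

(i) The tables $\hat d_y$ have entries in $[0,1]$, are 2-Lipschitz in $y$, and satisfy $|\hat d_y-d_y|\le1/M$.

(ii) Every call of $\mathrm{Estimate}(W,\beta,\xi)$ returns a table $E$ with

$$\Delta_NW-\beta\,\Gamma W-\xi\le E\le\Delta_NW .$$

This condition places no restriction on the MDP. In DP it is met by taking $\hat d_y=d_y$ and $E=\Delta_NW$.

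Let $N$ be a power of two, let $\ell=\log_2(256N)$, and let $0<\alpha\le1/(512\ell)$. The following routines act on nonnegative tables.

- $\mathrm{Refresh}(c,W,\beta,\xi)$ returns $(c+\mathrm{Estimate}(W,\beta,\xi))_+$.

- $\mathrm{Raise}(c,0,\eta)$ returns $W(i)=\min\{\eta,\gamma\min_ac(i,a)\}$. For $k\ge1$, $\mathrm{Raise}(c,k,\eta)$ returns $W_1+W_2$, where
$$W_1=\mathrm{Raise}(c,k-1,\eta),\quad c'=\mathrm{Refresh}\Big(c,W_1,\frac{\alpha}{2^k\eta},\alpha\eta\Big),\quad W_2=\mathrm{Raise}(c',k-1,\eta).$$

- $\mathrm{Solve}(c,B)$ returns $\mathrm{Raise}(c,\ell,B/(256N))$.

- $\mathrm{Extract}(c,B)$ sets $c_0=c$ and $B_j=2B/32^j$. For $j=0,\dots,\ell-1$ it computes
$$W_j=\mathrm{Solve}(c_j,B_j),\qquad c_{j+1}=\mathrm{Refresh}\Big(c_j,W_j,\frac\alpha{2B_j},\frac{\alpha B_j}N\Big).$$
It returns a policy with $\mu(i)\in\arg\min_ac_\ell(i,a)$.

The main algorithm first increases the costs gradually from zero, and then moves the trial mean from 0 to 1. With $y_s=s/M-1$, define

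$$D_s=\frac sM\,\hat d_0\quad(0\le s\le M),\qquad D_s=\hat d_{y_s}+2y_s\quad(M\le s\le2M).$$

Then $0\le D_s-D_{s-1}\le4/M$.

For $s\ge1$, let $b(s)$ be the largest power of two dividing $s$, and let $s'=s-b(s)$. The sequence $s,s',s'',\dots,0$ is the *chain* of $s$, as in Fenwick (1994). It contains $(s+1)'$ and has at most $\ell$ nonzero terms.

**Steps in the Sweep:** Choose powers of two $M$ and $K$. Set $N=MK$, $B=16K$ and $\alpha=1/(512\ell)$. Set the vector $h_0$ and the tables $T_0$ and $c_0$ to zero. Perform Steps 1–3 for $s=1,\dots,2M$.

**Step 1.** Compute $W_s=\mathrm{Solve}(c_{s-1}+D_s-D_{s-1},B)$ and $h_s=h_{s-1}+W_s$.

**Step 2.** With $b=b(s)$ and $Z_s=h_s-h_{s'}$, compute the entrywise maximum

$$T_s=T_{s'}+\max\left\{\mathrm{Estimate}\Big(Z_s,\frac\alpha{bB},\frac{\alpha B}N\Big),\ \mathrm{Estimate}\Big(Z_s,\frac\alpha{b^2B},\frac{\alpha B}K\Big)\right\}.$$

Set $c_s=(D_s+T_s)_+$.

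**Step 3.** If $s\ge M$ and $h_s(i_0)/N-2y_s$ is the smallest such value so far, save $c_s$ in place of the previously saved table. Apart from that table, discard all data whose index is not in the chain of $s$.

**Step 4.** Return $\mathrm{Extract}(c,K)$, where $c$ is the saved table.

Step 2 is the source of the savings. After the system has settled, the accumulated variance of $Z_s$ grows like $b$ rather than $b^2$. The first estimate exploits this fact, and the second covers the short period before settling. A block of length $b$ then needs a number of samples proportional to $b$, so every block length has the same total cost.

**Theorem 3.2:** *Consider any finite MDP, and let $K\ge H+\tau$. Under Condition 3.1, the sweep returns a policy that is $(21/M)$-optimal at $i_0$. In particular, with exact tables and $M=K=2^t$, the policy is optimal at $i_0$ for all sufficiently large $t$.*

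The proof is given in Appendix B.

## 4. Reinforcement Learning

The transition probabilities are now unknown. A *round* consists of one fresh transition, with its reward, from each state-action pair. A simulator supplies a round with $n$ calls.

A single trajectory also supplies rounds, provided it tries every pair infinitely often, as is assumed in Gosavi (2014). One waits until every pair has been tried and uses the first outcome from each. The sample counts below refer to the transitions used.

Let $\nu$ be the number of calls of Estimate, which is known in advance. For a failure probability $\delta$, put $L=\log(2n(\nu+2)/\delta)$. The RL algorithm is as follows.

**Step 1.** From $\lceil5M^2L\rceil$ rounds, compute the tables $\hat m_1$ and $\hat m_2$ of sample means of $r$ and $r^2$. Whenever $\hat d_y$ is needed, use

$$\hat d_y=\big[1-\hat m_1+\theta(\hat m_2-2y\hat m_1+y^2)\big]/(1+\theta).$$

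**Step 2.** Run the sweep. Answer each call $\mathrm{Estimate}(W,\beta,\xi)$ with $R=\lceil8L/(\beta\xi)\rceil$ new rounds. If $j_1,\dots,j_R$ are the observed successors of $(i,a)$ and $X_k=W(j_k)-W(i)$, return

$$E(i,a)=\frac1R\sum_{k=1}^R\Big(X_k-\frac\beta4X_k^2\Big)-\frac{W(i)}N-\frac\xi2 .\tag{3}$$

Each transition is added to running sums and then discarded. The following is the main result.

**Theorem 4.1:** *Consider any finite MDP, any $\theta>0$ and any starting state $i_0$.*

*(a) Let $\epsilon,\delta\in(0,1)$, let $K\ge H+\tau$ be a power of two, and let $M$ be the least power of two with $M\ge21/\epsilon$. With probability at least $1-\delta$, the algorithm returns a policy that is $\epsilon$-optimal at $i_0$. It stores $O(n\log(2K/\epsilon))$ numbers and uses*

$$O\!\left(\frac{nK}{\epsilon^2}\,\log^4\frac{2K}\epsilon\,\log\frac{2nK}{\epsilon\delta}\right)$$

*transitions and arithmetic operations. The constants are absolute.*

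*(b) Let $\mu^t$ be the output for $M=K=2^t$ and $\delta=2^{-t}$, which requires no knowledge of $H$ or $\tau$. With probability 1, $\phi_{\mu^t}(i_0)=\phi_*(i_0)$ for all sufficiently large $t$.*

The proof is in Appendix C.

The quantity $H$ involves every trial mean, including those far from the optimum. In weakly communicating MDPs this dependence can be removed by lengthening the horizon as the trial mean is refined. The horizon is selected through a certified bound, as in Zurek and Chen (2025).

**Steps in the Bisection:** Choose an integer $t\ge1$. Set $\alpha=1/(512(2t+8))$, form $\hat d_y$ as above with $M=2^t$, and use (3) for Estimate.

For each $m=0,\dots,t$, set $K=4^{t-m}$, $B=32K$ and $N_k=2^kK$. Traverse the tree of dyadic subintervals of $[0,1]$ depth first, down to depth $m$. Each node receives a pair $(h,c)$, and the root receives $(0,\hat d_{1/2})$. At a node of depth $k$ with midpoint $y$, perform Steps 1–3 with horizon $N_k$.

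**Step 1.** Compute $W=\mathrm{Solve}(c,B)$.

**Step 2.** If $k<m$, put $\alpha_k=2^{k-m}\alpha$ and

$$h^+=h+W,\qquad c^+=\mathrm{Refresh}\Big(c,W,\frac{\alpha_k}{2B},\frac{\alpha B}{N_m}\Big).$$

The child with midpoint $\bar y$ receives

$$\bar h=h^++\min h^+-K,\qquad \bar c=c^++\hat d_{\bar y}-\hat d_y+\frac{h^+-\min h^++K}{N_{k+1}} .$$

**Step 3.** If $k=m$ and $\max W\le B/2$, give the leaf the label $\max h/N_m+129\cdot2^{-m}$.

**Step 4.** After all traversals, take the leaf with the smallest label and return $\mathrm{Extract}(c,B)$, using its table and parameters. Only the best leaf so far has to be stored. If no leaf is labelled, return any policy.

**Theorem 4.2:** *Consider a weakly communicating MDP. Let $y_*$ be any minimizer of $g_y$, and let $H_*=\max\{1,H(y_*)\}$. With probability at least $1-\delta$, the bisection returns a policy that is $264\sqrt{H_*/4^t}$-optimal at every state. It stores $O(nt)$ numbers and uses $O\big(n4^tt^4(t+\log(n/\delta))\big)$ transitions and arithmetic operations.*

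Thus, when $t=1,2,\dots$ are run in turn, accuracy $\epsilon$ is reached after $\tilde O(nH_*/\epsilon^2)$ transitions. The proof is in Appendix D.

## 5. Examples and Lower Bounds

### 5.1 *Two small MDPs*

**Proposition 5.1:** *The value iteration of Gosavi (2014) can converge to a suboptimal policy under all the hypotheses of its convergence theorem.*

**Proof:** Take $\theta=2$, one state, and actions $0$ and $1$ with rewards $0$ and $1$. Their scores are $0$ and $1$. At the trial mean $\rho$, the penalized reward of action 0 exceeds that of action 1 by $1-4\rho$. Each action is therefore greedy at its own mean, so Assumption 2.9 of that paper holds.

With action 0 as the distinguished action, the matrix in its Assumption 3.1 is the identity or $\begin{pmatrix}2&-1\\1&0\end{pmatrix}$, according to which action is greedy. Both are invertible.

Start from zero Q-factors and $\rho^1\in[0,1/4)$, with any admissible step sizes in $(0,1)$. Each iteration replaces $Q(0)-Q(1)$ by a convex combination of itself and $1-4\rho^k>0$. Hence action 0 is greedy after every iteration, and $\rho^k$ remains in $[0,1/4)$. □

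The next result explains why Theorem 4.1 involves $H$ rather than $H(y_*)$. Here $y_*$ is the mean of the optimal policy from $i_0$.

**Proposition 5.2:** *Let $\theta=4$. There is a family of four-state MDPs with $\tau\le1$ and $H(y_*)\le1$ for which the following holds. No algorithm using a bounded number of transitions can, on every member, attain a score within $1/4$ of $\phi_*(i_0)$ with probability $2/3$.*

**Proof:** States $0,1,2,3$ pay $1/2,\,1/2,\,1,\,1/4$. State $i_0=0$ has two actions, leading to states 1 and 2 respectively. State 1 is absorbing. States 2 and 3 move to each other with probability $q$ and otherwise stay put. Only state 0 is transient, so $\tau\le1$.

If $q=0$, the two actions have scores $1/2$ and $1$, and the bias vanishes outside state 0. If $q>0$, the scores are $1/2$ and $1/16$, so $y_*=1/2$. Since $d_{1/2}=1/5$ in both states 2 and 3, the bias at $y_*$ again vanishes outside state 0. Thus $H(y_*)\le1$ in both cases.

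The two cases require different actions. With at most $R$ transitions, their observation laws are within $qR$ in total variation, and $q$ can be arbitrarily small. □

### 5.2 *A maintenance problem*

The lower bound uses the change-of-measure argument of Auer et al. (2002). A risk-neutral counterpart appears in Jin and Sidford (2021).

**Theorem 5.3:** *Let $\theta>0$, $K\ge8$, $0<\epsilon\le1/400$, $S\ge1$ and $A\ge2$. There is a family of MDPs with $SA+1$ state-action pairs, regular chains under all policies, $\tau=0$ and $H\le K$, with the following property. Any algorithm that draws at most $R$ transitions, possibly adaptively, and returns an $\epsilon$-optimal policy with probability $9/10$ on every member has*

$$R\ge10^{-8}\,SAK/\epsilon^2 .$$

**Proof:** Put $T=K/2$ and $\kappa=400\epsilon\le1$. A machine is either under repair (state 0, reward 0) or working in one of $S$ modes (reward 1). A repair ends with probability $3/T$, in a uniformly chosen mode. Each mode $k$ has $A$ maintenance actions. Under one unknown action $a_k$, the machine fails with probability $1/(T(1+\kappa))$. Under the others, it fails with probability $1/T$. If it does not fail, it stays in its mode.

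All chains are regular, so $\tau=0$. The difference $f_y(k)-f_y(0)$ is the mean holding time in mode $k$ multiplied by a number in $[-1,1]$ that does not depend on $k$. Hence $H\le2T=K$.

Suppose $\mu$ selects $a_k$ in a fraction $F$ of the modes. By the renewal-reward theorem,

$$\rho_\mu=1-\frac1{4+3\kappa F}\ge\frac34,\qquad\phi_\mu=\rho_\mu-\theta\rho_\mu(1-\rho_\mu).$$

Thus $d\phi_\mu/dF\ge(1+\theta/2)\,3\kappa/49\ge12(1+\theta)\epsilon$. An $\epsilon$-optimal policy therefore has $F\ge11/12$, and the algorithm must achieve $\mathsf EF\ge0.825$.

Draw the $a_k$ independently and uniformly, and put $R'=10R/S$. At most a tenth of the modes are sampled more than $R'$ times. Hence there are a mode $k$ and fixed values of the other special actions such that, with probability at least $0.725$, the algorithm selects $a_k$ after at most $R'$ samples from mode $k$. Stop the algorithm, without output, just before it would exceed this number.

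Let $\mathsf P_a$ be the law of the stopped run when $a_k=a$, and $\mathsf P_0$ its law when mode $k$ has no special action. Let $R_a$ count the samples of $(k,a)$. The divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. The chain rule then gives

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_a)\le(2\kappa^2/T)\,\mathsf E_0R_a .$$

Applying Pinsker's inequality, averaging over $a$ and using Jensen's inequality yields

$$0.725\le\frac1A+\sqrt{\frac{\kappa^2R'}{TA}} .$$

Since $A\ge2$, one has $R'\ge TA/(20\kappa^2)$, which implies the claim. □

## 6. Conclusions

Global convergence for the variance-penalized MDP has been obtained without regularity, solvability or invertibility assumptions. Up to logarithms, the algorithms use the minimax number of samples and the memory of one table of Q-factors. The results are theoretical: the constants are large, and no numerical tests are reported.

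Three questions are left open.

(1) Theorem 4.1(a) takes a bound on $H+\tau$ as input. Can the same rate be attained without it in multichain MDPs?

(2) Can the logarithmic factor in the memory be removed?

(3) The guarantees concern the returned policy. What is the best possible score of the rewards collected during learning?

## Appendix A Proofs of Lemmas 2.4 and 2.5

**Proof:** (Lemma 2.4) Drop the subscript $y$, and shift $f$ so that $0\le f\le H(y)$.

Let $j$ be settled under $\mu$. On the states reachable from $j$, the actions of $\mu$ have $\Delta g=0$. There, (1) gives $(d+\Delta_Nf)_\mu\ge g(j)-H(y)/N$. By (2), $V^\mu[d](j)\ge Ng(j)-H(y)$.

From an arbitrary state $i$, let $X$ be the first settled state and $T$ the number of transitions needed to reach it. Then $\mathsf Eg(X)=P^*_\mu g(i)$. Since $d\ge0$, $0\le g\le1$ and $N(1-\gamma^T)\le T$,

$$V^\mu[d](i)\ge\mathsf E\big[\gamma^TV^\mu[d](X)\big]\ge NP_\mu^*g(i)-\tau-H(y).$$

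This is the first claim. As $P_\mu^*g\ge g$, it also gives the lower bound on $V[d]$.

For the upper bound, let $\mu$ attain both minima in (1). Then $(d+\Delta_N(Ng+f))_\mu=-f/N\le0$. Hence $V^\mu[d]\le Ng+H(y)$ by (2). □

**Proof:** (Lemma 2.5) Expanding the square gives $\Gamma W=\Delta(W^2)-2W\Delta W$. By hypothesis, $-\Delta W\le c-W/N$. At any state where $0\le W\le B$, it follows that

$$\Gamma W\le\Delta(W^2)-2W^2/N+2Wc\le\Delta_N(W^2)+2Bc .$$

Now apply $V^\mu$ and use $V^\mu[\Delta_N(W^2)]=-W^2\le0$. On a set closed under $\mu$, only states of that set enter this calculation. □

## Appendix B Proof of Theorem 3.2

Lemmas B.1 and B.2 describe Solve and Extract. Lemma B.3 controls the errors accumulated along a chain, and an induction over the sweep completes the proof. Condition 3.1 is in force throughout.

If $c$, $W$ and $B$ satisfy the hypotheses of Lemma 2.5, then $c'=\mathrm{Refresh}(c,W,\beta,\xi)$ satisfies

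$$(1-2\beta B)\,c+\Delta_N(W-\beta W^2)-\xi\ \le\ c'\ \le\ c+\Delta_NW .\tag{B1}$$

**Lemma B.1:** *Let $c\ge0$ and $W=\mathrm{Solve}(c,B)$. Then $0\le W\le B$, $c+\Delta_NW\ge0$ and $W\le V[c]$. If $\max W\le B/2$, then also $V[c]\le W+B/64$.*

**Proof:** Put $z_k=(1-\alpha)^{-k}$. Two properties of $W=\mathrm{Raise}(c,k,\eta)$ are proved by induction on $k$:

(i) $0\le W\le2^k\eta$ and $c+\Delta_NW\ge0$.

(ii) Every $v$ with $c+\Delta_Nv\ge(2z_k-1)\eta$ satisfies

$$\max(v-W)\le(\max v-2^k\eta)_++(z_k-1)2^k\eta .$$

Let $k=0$. Property (i) follows from $\Delta_NW\ge-W/\gamma$. For (ii), if $W(i)=\eta$ then $v(i)-W(i)\le\max v-\eta$. Otherwise $W(i)=\gamma c(i,a)$ for some $a$, and the hypothesis on $v$ gives $v(i)-W(i)\le\gamma(\max v-\eta)$.

Now let $k\ge1$, $b=2^{k-1}\eta$ and $z=z_{k-1}$. By (B1),

$$c+\Delta_N(W_1+W_2)\ge c'+\Delta_NW_2\ge0,$$

which proves (i). Inequality (B1) also gives $c'\ge(1-\alpha)c+\Delta_NU-\alpha\eta$, where $U=W_1-\alpha W_1^2/(2b)$ lies between $(1-\alpha)W_1$ and $W_1$.

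Let $v$ be as in (ii), and put $x=\max(v-W_1)$. The induction hypothesis yields

$$x\le(\max v-b)_++(z-1)b .$$

The vector $\tilde v=(1-\alpha)v-U$ satisfies $\max\tilde v\le(1-\alpha)x$ and

$$c'+\Delta_N\tilde v\ge(1-\alpha)(2z_k-1)\eta-\alpha\eta=(2z-1)\eta .$$

A second use of the induction hypothesis gives

$$\max(\tilde v-W_2)\le(1-\alpha)(x-b)_++(z-1)b .$$

Finally, $(1-\alpha)(v-W)\le\tilde v-W_2+2\alpha b$. Combining these bounds,

$$\max(v-W)\le(\max v-2b)_++(z-1)b+\frac{(z-1+2\alpha)b}{1-\alpha}\le(\max v-2b)_++2b(z_k-1).$$

This proves (ii).

For Solve, (i) and (2) give $W\le V[c]$. Since $z_\ell\le512/511$, property (ii) applies to $v=V[c]-2N\eta=V[c]-B/128$. It gives

$$\max(v-W)\le(\max v-B)_++B/511 .$$

If $\max v>B$, then $W>B/2$ at a maximizer of $v$. Otherwise $V[c]-W\le B/128+B/511\le B/64$. □

**Lemma B.2:** *If $c\ge0$ and $V[c]\le B$, then $\mu=\mathrm{Extract}(c,B)$ satisfies $V^\mu[c]\le3B$.*

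**Proof:** Suppose $V[c_j]\le B_j/2$, which holds for $j=0$. Then $W_j\le B_j/2$, and Lemma B.1 and (B1) give

$$V[c_{j+1}]\le V[c_j]-W_j\le B_j/64=B_{j+1}/2 .$$

Thus $0\le V[c_\ell]\le B/32^\ell\le B/(N+1)$. The discounted Bellman equation gives $\min_ac_\ell(i,a)\le V[c_\ell](i)/\gamma\le B/N$. Hence $V^\mu[c_\ell]\le B$.

Applying $V^\mu$ to the lower bound in (B1) yields

$$(1-\alpha)V^\mu[c_j]\le V^\mu[c_{j+1}]+(\tfrac12+\alpha)B_j .$$

Since $\sum_jB_j\le64B/31$, it follows that $V^\mu[c]\le\frac{512}{511}\big(1+(\frac12+\alpha)\frac{64}{31}\big)B\le3B$. □

From here on, $c_s$ and $W_s$ are the quantities in the sweep. Define $G_s=D_s+\Delta_Nh_s$. The invariant to be proved is

$$G_s\ge0,\qquad V[G_s]\le K .\tag{B2}$$

Let $\bar g_s=(s/M)g_0$ for $s\le M$, and $\bar g_s=g_{y_s}+2y_s$ for $s\ge M$. Lemma 2.4 and Condition 3.1(i) give $|V[D_s]-N\bar g_s|\le2K$. Because $V[G_s]=V[D_s]-h_s$, the invariant implies

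$$-3K\le h_s-N\bar g_s\le2K .\tag{B3}$$

**Lemma B.3:** *Suppose (B2) holds at all indices up to $s$. Then $0\le c_s\le G_s$, and every policy with $V^\mu[c_s]\le5K$ satisfies $V^\mu[G_s-c_s]\le K/2$.*

**Proof:** For each nonzero $u$ in the chain of $s$, put $e_u=\Delta_NZ_u-(T_u-T_{u'})$. With $b=b(u)$, Step 2 ensures that

$$0\le e_u\le\min\Big\{\frac{\alpha\,\Gamma Z_u}{bB}+\frac{\alpha B}N,\ \frac{\alpha\,\Gamma Z_u}{b^2B}+\frac{\alpha B}K\Big\}.\tag{B4}$$

These errors sum to $G_s-D_s-T_s$. As $G_s\ge0$, it follows that $0\le G_s-c_s\le\sum_ue_u$.

Let $x=\max V^\mu[G_s]\ge0$. Fix $u$ and consider the table $F=G_{u'}+D_u-D_{u'}\ge0$. It satisfies $F+\Delta_NZ_u=G_u\ge0$. Since $D_u\le D_s$ and $s-u'\le2b$,

$$V^\mu[F]=V^\mu[D_u]-h_{u'}\le V^\mu[G_s]+h_s-h_{u'}\le x+2bB .$$

As $0\le Z_u\le bB$, Lemma 2.5 gives

$$V^\mu[\Gamma Z_u]\le2bB\,(x+2bB).\tag{B5}$$

A better bound holds at a settled state $i$. Let $C$ be the set of states reachable from $i$ under $\mu$. Both $\bar g_u$ and $\bar g_{u'}$ are constant on $C$. By (B3), the span of $Z_u$ on $C$ is therefore at most $10K\le B$.

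Subtracting the constant $\min_CZ_u\ge0$ from $Z_u$ leaves $\Gamma Z_u$ unchanged and can only increase $F+\Delta_NZ_u$. Lemma 2.5 on $C$ then gives $V^\mu[\Gamma Z_u](i)\le2B(x+2bB)$. Let $I$ be the indicator of the settled states. Conditioning on the first settled state shows that, at every state,

$$V^\mu[I\,\Gamma Z_u]\le2B\,(x+2bB).\tag{B6}$$

The settled states form a closed set, so $V^\mu[1-I]\le\tau\le K$. Use the first bound in (B4) on settled states and the second elsewhere. With (B5) and (B6), this gives

$$V^\mu[e_u]\le\frac{4\alpha}b(x+2bB)+2\alpha B\le\alpha(4x+10B).$$

There are at most $\ell$ terms, and $\alpha\ell=1/512$. Hence

$$V^\mu[G_s-c_s]\le(4x+160K)/512 .$$

In particular, $x\le5K+(4x+160K)/512$, so $x\le6K$. The last display is then at most $184K/512\le K/2$. □

**Proof:** (Theorem 3.2) The invariant (B2) holds at $s=0$, where $G_0=0$. Assume it holds up to $s-1$, and put $c=c_{s-1}+D_s-D_{s-1}$. Then

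$$V[c]\le V[G_{s-1}]+4N/M\le5K\le B/2 .$$

Lemma B.1 gives $c+\Delta_NW_s\ge0$ and $V[c]\le W_s+K/4$. Consequently,

$$G_s=(c+\Delta_NW_s)+(G_{s-1}-c_{s-1})\ge0 .$$

A policy $\pi$ attaining $V[c]$ has $V^\pi[c_{s-1}]\le5K$. Lemma B.3 then gives $V^\pi[G_s]\le K/4+K/2$. Thus (B2) and (B3) hold for all $s$.

Now let $s$ be the index of the saved table, and let $y=y_s$. By (B3), each quantity compared in Step 3 differs from the corresponding optimal average cost at $i_0$ by a number in $[-3/M,2/M]$. Every point of $[0,1]$ is within $1/(2M)$ of the grid. Hence

$$g_y(i_0)\le\min_zg_z(i_0)+6/M .$$

Since $V[c_s]\le K$, Lemmas B.2 and B.3 show that the returned policy has $V^\mu[G_s]\le4K$. Therefore $V^\mu[D_s]\le N\bar g_s+6K$, and so

$$V^\mu[d_y]\le Ng_y+7K .$$

Comparing this with the first claim of Lemma 2.4 gives $P^*_\mu g_y\le g_y+8/M$. Applying $P^*_\mu$ to the same inequality and using (2) gives

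$$P^*_\mu(d_y)_\mu\le P^*_\mu g_y+7/M\le g_y+15/M .$$

By Proposition 2.2, $\mu$ is $(21/M)$-optimal at $i_0$. There are finitely many policies, so a sufficiently small error implies exact optimality. □

## Appendix C Proof of Theorem 4.1

**Proof:** It is first shown that Condition 3.1 holds with probability at least $1-\delta$.

Each $\hat d_y$ is an average of sampled costs, so it always has the required range and Lipschitz constant. By Hoeffding's inequality, each entry of $\hat m_1$ and $\hat m_2$ is within $1/(3M)$ of its mean, except with probability $2e^{-L}$. When all these bounds hold, $|\hat d_y-d_y|\le1/M$ for every $y$.

Whatever samples are drawn, the tables passed to Raise are nonnegative, and its output at depth $k$ lies in $[0,2^k\eta]$. Hence, in every call of Estimate, the span of $W$ is at most $1/\beta$.

Condition on the past, fix a pair, and put $u=\beta X_k/4$. Since $|u|\le1/4$, one has $e^{u-u^2}\le1+u$ and $e^{-u+u^2}\le1-u+4u^2$. Therefore

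$$\mathsf Ee^{u-u^2}\le e^{\mathsf Eu},\qquad\mathsf Ee^{-(u-u^2)}\le e^{-\mathsf Eu+4\mathsf Eu^2}.$$

Apply Markov's inequality to the products of $R$ independent copies. Except with probability $2e^{-R\beta\xi/8}\le2e^{-L}$, the sample mean of $u-u^2$ lies in

$$\big[\,\mathsf Eu-4\mathsf Eu^2-\beta\xi/8,\ \ \mathsf Eu+\beta\xi/8\,\big].$$

Multiplying by $4/\beta$ and substituting in (3) gives Condition 3.1(ii) at that pair. A union bound over pairs and calls, followed by Theorem 3.2, proves the accuracy claim in (a).

It remains to count the rounds, using $1/\alpha=512\ell$.

- The Refresh in $\mathrm{Raise}(\cdot,k,\cdot)$ uses $O(2^k\ell^2L)$ rounds and occurs $2^{\ell-k}$ times within Solve. Thus Solve uses $O(N\ell^3L)$ rounds, and Extract uses $O(N\ell^4L)$.
- Step 2 of the sweep uses $O((bN+b^2K)\ell^2L)$ rounds. This is $O(bN\ell^2L)$ because $b\le2M$. Also, $\sum_{s\le2M}b(s)=O(M\ell)$.

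Including the moment estimates, the total is $O(KM^2\ell^4L)$ rounds. Since $\nu$ is polynomial in $N$, one has $L=O(\ell+\log(n/\delta))$. The work is $O(n)$ per round. The recursion stack and the chain each hold $O(\ell)$ tables. This proves (a).

For (b), $2^t\ge H+\tau$ for all large $t$, and the failure probabilities are summable. By the Borel–Cantelli lemma, with probability 1 the policy $\mu^t$ is $(21/2^t)$-optimal for all large $t$. It is therefore eventually optimal. □

## Appendix D Proof of Theorem 4.2

The proof shows that every label bounds the average cost of the policy extracted at its leaf, and that some leaf containing $y_*$ has a small label.

A child of a node at depth $k$ has $|\hat d_{\bar y}-\hat d_y|\le2^{-k-1}=K/N_{k+1}$. Hence $\bar c\ge c^+\ge0$, whatever samples are drawn. As in Appendix C, Condition 3.1 holds with probability at least $1-\delta$, and it is assumed below.

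At a node of depth $k$ that receives $(h,c)$, let $G=\hat d_y+\Delta_{N_k}h$.

**Lemma D.1:** *At every node, $0\le c\le G$. With horizon $N_k$, every policy satisfies*

$$(1-\alpha)V^\mu[G]\le V^\mu[c]+K/4 .$$

**Proof:** Index the path from the root by $j=0,\dots,k$. Put

$$e_j=c_j+\Delta_{N_j}W_j-c_j^+,\qquad q_j=\alpha_jW_j^2/(2B).$$

By (B1),

$$0\le e_j\le\alpha_jc_j+\Delta q_j+\alpha B/N_m .$$

Substituting the formulas of Step 2 gives

$$G_{j+1}=G_j+\Delta_{N_j}W_j+(c_{j+1}-c_j^+).$$

Since $G_0=c_0$, it follows that $G_k-c_k=\sum_{j<k}e_j\ge0$. The same identity gives $G_{j+1}\ge G_j+\Delta W_j-B/N_j$. Therefore

$$c_j\le G_j\le G_k-\Delta(W_j+\dots+W_{k-1})+2B/N_j .$$

Now $\sum_{j<k}\alpha_j\le\alpha$ and $\alpha_j/N_j=\alpha/N_m$. Summing the bounds on $e_j$ yields

$$G_k-c_k\le\alpha G_k+\Delta q+\frac{3k\alpha B}{N_m},\qquad q=\sum_{j<k}\big[q_j-\alpha_j(W_j+\dots+W_{k-1})\big].$$

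The span of $q$ is at most $\alpha B\sum_{l\ge1}2^{-l}(1+l)=3\alpha B$. Also, $V^\mu[\Delta q]=V^\mu[q]/N_k-q$ is at most this span. Hence

$$(1-\alpha)V^\mu[G_k]-V^\mu[c_k]\le3(k+1)\alpha B\le K/4 .\qquad\square$$

**Proof:** (Theorem 4.2) At a labelled leaf, Lemma B.1 gives $V[c]\le B$. By Lemmas B.2 and D.1, the policy extracted there has $V^\mu[G]\le4B=128K$. Thus $V^\mu[d_y]\le\max h+129K$. By (2), its average cost from every state is at most the label.

Let $g=g_{y_*}$, which is a constant. If $H_*>4^t$, the accuracy claim is trivial. Otherwise choose $m$ with $H_*\le K<4H_*$, and follow a path of intervals containing $y_*$. At depth $k$,

$$|\hat d_y-d_{y_*}|\le2^{-k}+2^{-t}\le2K/N_k .$$

Lemma 2.4 with $\tau=0$ then gives

$$|V[\hat d_y]-N_kg|\le3K .\tag{D1}$$

It is claimed that $h\ge N_kg-9K$ along this path. This holds at the root, since $N_0g\le K$. If it holds at depth $k$, then

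$$V[c]\le V[G]=V[\hat d_y]-h\le12K\le B/2 .$$

Lemma B.1 gives $\max W\le B/2$ and $V[c]\le W+K/2$. By Lemma D.1,

$$V[G]\le V[c]+K/4+12\alpha K\le W+K .$$

Thus $h+W\ge V[\hat d_y]-K\ge N_kg-4K$. The child therefore receives $\bar h\ge N_{k+1}g-9K$, which proves the claim.

In particular, the leaf on this path is labelled. There, $G\ge0$ and (D1) give $h\le N_mg+3K$. Its label is at most

$$g+132\cdot2^{-m}\le g+264\sqrt{H_*/4^t}.$$

The smallest label is no larger, so Proposition 2.2 gives the stated accuracy.

For the cost, fix $m$. Each of the $2^k$ nodes at depth $k$ uses $O(N_kt^3L)$ rounds in Solve and $O(2^{m-k}N_mt^2L)$ rounds in Refresh. Since $2^mN_m=4^t$, a traversal uses $O(4^tt^3L)$ rounds. The $t+1$ traversals, the moment estimates and Extract together use $O(4^tt^4L)$ rounds, with $L=O(t+\log(n/\delta))$. The work is $O(n)$ per round. The current path, the recursion stack and the best leaf occupy $O(t)$ tables. □
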